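# Persistent Exposure and the Limits of Identifying Variant-Specific Vaccine Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccine trials often compare protection against two variants through a ratio of cause-specific hazard ratios. Perényi and Stensrud (2024) stated that, under two proportionality assumptions, this ratio identifies a causal contrast called the challenge subtype effect. We show that the statement can fail from the second interval onward. The ratio can point to the wrong variant even in a homogeneous population where each person has at most one infected partner. We then determine what can be recovered. For a vaccine that harms nobody, we give the joint identified set over all intervals in closed form, up to boundary cases. This set does not shrink when infections become rare. We also characterize the exposure processes for which the ratio is always correct. Finally, if the population is homogeneous and per-exposure risks are constant in time, the effect is identified but can be hard to estimate. For a protective vaccine with small constant hazards, the efficiency bound equals that of the first interval alone, and the power of every valid test obeys a bound that does not depend on the length of follow-up.

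## 1. Introduction

A vaccine can protect better against one variant of a pathogen than against another. Such sieve effects guide vaccine design, but exposures are rarely recorded in trials. Investigators therefore compare the variants found among infected vaccine and placebo recipients. Gilbert et al. (1998) and Gilbert (2001) gave conditions under which this comparison estimates a contrast of per-exposure risks.

Perényi and Stensrud (2024), hereafter PS, placed the problem in a causal framework. Their challenge subtype effect, $CSE_k$, contrasts outcomes under isolation until interval $k$ followed by a controlled exposure. Their Propositions 3 and 4 state that it equals a ratio of hazard ratios. The appeal of this result is its generality: their causal graph allows unmeasured confounding, heterogeneous susceptibility and dependence between successive exposures. We refer throughout to the August 2024 arXiv version, and have not compared it with the later journal version.

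Selection in hazard ratios is well known (Hernán, 2010). Edlefsen (2012) studied infections that replace those prevented by a vaccine, and Edlefsen (2014) showed that heterogeneous exposure can create apparent sieve effects. The closest work is Janvin and Stensrud (2024). For a single variant, they noted that dependent exposures can separate the hazard ratio from the challenge effect. They also derived sharp bounds by reallocating earlier cases, assuming no unmeasured exposure–outcome confounding. The result of PS says that these selection effects cancel between two variants under proportionality.

In this article, we show that they need not cancel, and we quantify what is lost. We give a counterexample and the worst-case error (Section 3). Under a no-harm assumption, we derive the sharp replacement for the identification formula, still allowing unmeasured confounding (Section 4). We then give conditions that restore the usual analysis (Section 5), and lower bounds for estimation and testing (Section 6). The time-fixed results of PS are not contradicted. All proofs are in the Appendix.

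### 1.1 A steady partner

Suppose that a small fraction of participants have one infected partner throughout the trial, and that nobody else is exposed. A fair coin determines the partner's variant. The risk per interval of exposure is $0.9$ for both variants under placebo. Under vaccine, it is $0.4$ for variant 1 and $0.8$ for variant 2. Thus $CSE_k=1/2$ for every $k$.

Among vaccine recipients with a partner, the probabilities of infection in the second interval are $0.6\times0.4=0.24$ for variant 1 and $0.2\times0.8=0.16$ for variant 2. Under placebo, both are $0.09$. The ratio of hazard ratios is therefore $3/2$ in the second interval, and it is $9/2$ in the third. It favors the wrong variant, although there is no confounding, heterogeneity or waning.

## 2. Data structure and assumptions

Consider iid participants randomized to vaccine ($A=1$) with probability $\pi\in(0,1)$, or to placebo ($A=0$). Write $\bar\pi=1-\pi$. For $k=1,\dots,K$, let $E_k\in\{0,1,2\}$ be the unmeasured exposure in interval $k$. Let $Y_k\in\{0,1,2\}$ be the infection status at its end, with $Y_0=0$. The value $0$ means no exposure or no infection. There is no censoring.

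In the graph of PS, exposure depends on earlier exposures and on unmeasured variables $U$ and $W$. Infection depends on treatment, current exposure, and unmeasured variables $V=(U,Z)$.

We use the following representation. Let $X=(X_1,\dots,X_K)$ be the exposures that an individual would have if never infected. The law of $(V,X)$ is arbitrary. Let $\varepsilon_1,\dots,\varepsilon_K$ be uniform on $(0,1)$, and let $A,(V,X),\varepsilon_1,\dots,\varepsilon_K$ be independent. If $Y_{k-1}\ne0$, then $E_k=0$ and $Y_k=Y_{k-1}$. Otherwise,

$$E_k=X_k,\qquad Y_k=E_k\,I\{\varepsilon_k\le p^A_{kE_k}(V)\}.$$

Here $p^a_{kj}(v)\in[0,1]$ is the *risk* from an exposure to variant $j$, and $p^a_{k0}=0$. Potential outcomes are defined by substitution.

Any distribution that factorizes according to the graph has such a representation: draw $X$ from the exposure kernels of event-free individuals. Conversely, any such model fits the graph, with $U=V$ and with $W$ the randomness that generates $X$ given $V$.

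The model satisfies the exchangeability, consistency, exposure necessity and no cross-infectivity conditions of PS (their Assumptions 7a, 7c, 8 and 9). As in their proofs, conditions on infection in interval $k$ refer to individuals who are event-free at its start. Their remaining conditions are as follows, for all $k$ and $a$.

**Assumption 1** (Positivity; PS, 7b). $\mathbb P(E_k=j\mid A=a,V)>0$ for $j=0,1,2$.

**Assumption 2** (Proportional exposure; PS, 10). $\mathbb P(E_k=1\mid V)=\alpha_k\mathbb P(E_k=2\mid V)$ for a constant $\alpha_k$.

**Assumption 3** (Proportional risk; PS, 11). $p^a_{k1}(V)=\gamma_{a,k}\,p^a_{k2}(V)$ for a constant $\gamma_{a,k}$.

We often add a restriction that PS did not impose. Adding it strengthens our impossibility results.

**Assumption 4** (No harm). $p^1_{kj}(V)\le p^0_{kj}(V)$ for $j=1,2$.

The observed law is given by the incidences

$$f^a_{kj}=\mathbb P(Y_{k-1}=0,\,Y_k=j\mid A=a).$$

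Let $F^a_k=\mathbb P(Y_k\neq0\mid A=a)$. We assume throughout that all $f^a_{kj}>0$ and that $F^0_K<1$. A model is *homogeneous* if $V$ is constant. Assumptions 2 and 3 then hold automatically.

**Definition 1** (Estimand and observed ratio).

$$CSE_k=\frac{\mathbb E\,p^1_{k1}(V)}{\mathbb E\,p^0_{k1}(V)}\Big/\frac{\mathbb E\,p^1_{k2}(V)}{\mathbb E\,p^0_{k2}(V)},\qquad \psi_k=\frac{R_{k1}}{R_{k2}},\qquad R_{kj}=\frac{f^1_{kj}}{f^0_{kj}}.$$

Under Assumption 3, $CSE_k=\gamma_{1,k}/\gamma_{0,k}$. The ratio of cause-specific hazard ratios equals $\psi_k$, because the at-risk probabilities cancel. Proposition 4 of PS states that Assumptions 1–3 imply $CSE_k=\psi_k$.

## 3. The observed ratio under persistent exposure

The formula fails even if variants are allocated completely at random.

**Definition 2** (Partner model). Each individual has a random collection of disjoint sets of intervals, one set for each infected partner. The collection may depend on $V$. Each partner carries variant $j$ with probability $w_j>0$, independently of $V$, the collection and the other partners. The exposure $X_k$ is the variant of the partner whose set contains $k$, and is $0$ if there is none.

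**Proposition 1** (Counterexamples). Each statement below holds in a homogeneous partner model that satisfies Assumptions 1–4. Risks are constant in time, each person has at most one partner, and the probability of ever being exposed can be arbitrarily small.

(a) $CSE_k=1/2$ and $\psi_k=3^{k-1}/2$ for all $k$.

(b) Given any $c>0$ and $R_1,R_2\in(0,1)$, there is an $L$ such that, for every $K\ge L$, we can have $CSE_k=c$ for all $k$ and $R_{kj}=R_j$ for all $k\ge L$. If $c=1$ and $R_1<R_2$, any $L$ with $(1-R_1)^L<1-R_2$ suffices.

By (b), partnerships lasting two intervals can produce stable efficacies of 50% and 30% from a vaccine with no sieve effect.

**Remark 1** (The step that fails). The proof of Proposition 3 in PS uses $A\perp E_k\mid \overline Y_{k-1},U,Z$. Conditioning on $Y_1=0$ opens the path $A\to Y_1\leftarrow E_1\to E_2$ in their graph, so this independence does not follow. Example (a) needs only the arrow $E_1\to E_2$ and its later copies. It has no unmeasured baseline variable that could be absorbed into $U$. It also survives stronger positivity conditions: giving a sufficiently small fraction of participants a uniformly random $X$ changes $\psi_k$ arbitrarily little.

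The possible error is controlled by the risk per exposure, rather than by the incidence.

**Proposition 2** (Worst-case error). Suppose that Assumptions 2 and 3 hold and all risks are at most $b\in(0,1)$. With $\rho=(1-b)^{-(k-1)}$,

$$\rho^{-2}\le CSE_k/\psi_k\le\rho^2 .$$

Under Assumption 4, $\rho^2$ can be replaced by $\rho$. Neither constant can be improved, even in homogeneous partner models with arbitrarily rare exposure.

## 4. Partial identification of the $CSE_k$

### 4.1 The identified set

Let $\Delta_k=F^0_{k-1}-F^1_{k-1}$ be the incidence prevented before interval $k$. Under no harm, this is the fraction of individuals who are still at risk only because they were vaccinated. Their exposures have no observed counterpart under placebo. We next compute how large this group must be to support a proposed value of $CSE_k$.

**Definition 3** (Required prevented incidence). For $c>0$, let

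$$t_1=\min(1,c),\quad t_2=\min(1,1/c),\quad N_j=\frac{f^1_{kj}}{t_j},\quad \sigma=\min\Big\{1,\frac{N_1}{f^0_{k1}},\frac{N_2}{f^0_{k2}}\Big\},$$

$$d_j=\max\Big\{\frac{N_j-\sigma f^0_{kj}}{\bar\pi+\pi\sigma},\ \frac{N_j}{\sigma}-\frac{f^0_{kj}}{\pi}\Big\}.$$

Define

$$D_k(c)=d_1+d_2,\qquad D^{\rm hom}_k(c)=\sum_{j=1}^2\Big(\frac{N_j}{\sigma}-f^0_{kj}\Big).$$

**Proposition 3** (Joint identified set).

(a) Under Assumptions 2–4, $D_k(CSE_k)\le\Delta_k$ for every $k$.

(b) Conversely, let an observed law and numbers $c_1,\dots,c_K>0$ satisfy $D_1(c_1)=0$ and $D_k(c_k)<\Delta_k$ for all $k\ge2$. Then a model with finite-valued $V$ satisfies Assumptions 1–4, generates this law, and has $CSE_k=c_k$ for every $k$.

(c) A homogeneous model satisfying Assumptions 1–4, generating the law and having $CSE_k=c_k$ for every $k$ exists if and only if $D_k^{\rm hom}(c_k)\le\Delta_k$ for every $k$.

Parts (a) and (b) leave open only the cases of equality for $k\geq2$. The criteria are unchanged when all incidences are multiplied by a common factor, so rare infections do not narrow the set. The allocation probability $\pi$ appears because Assumption 2 pools the two arms.

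**Corollary 1** (Sharp bounds). Suppose that $R_{kj}\le1$ for all $k,j$ and that $\Delta_2>0$. With $B=R_{k1}(f^0_{k2}+\pi\Delta_k)$, define

$$c_k^+=\min\Big\{\frac{B+\bar\pi\Delta_k}{f^1_{k2}},\ \frac{B}{f^1_{k2}-\bar\pi\min(\Delta_k,f^1_{k2})}\Big\}.$$

Define $1/c_k^-$ by the same formula with the variants exchanged. Under Assumptions 1–4, $CSE_1=\psi_1$ and $c_k^-\le CSE_k\le c_k^+$. Every point of $\prod_{k\ge2}(c_k^-,c_k^+)$ is attained. In homogeneous models, the joint identified set is exactly the product of the intervals

$$\frac{\psi_k}{1+\Delta_k/f^0_{k1}}\le CSE_k\le\psi_k\Big(1+\frac{\Delta_k}{f^0_{k2}}\Big).$$

To fix ideas, suppose that placebo incidence is constant and equal for the two variants, and that the vaccine halves each incidence. Then $\psi_k=1$ throughout. In a homogeneous population, the identified set for $CSE_k$ is $[1/k,k]$. With heterogeneity and 1:1 randomization, its endpoints are $1/(k+1)$ and $k+1$ for $k\ge3$.

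### 4.2 On the null of no sieve effect

The strong sharp null of PS says that an individual would be infected by a challenge with variant 1 exactly when they would be infected by a challenge with variant 2. In our model, this is $p^a_{k1}(V)=p^a_{k2}(V)$.

**Corollary 2** (Testable implications). Under Assumptions 1–4, the strong null at all times implies $D_k(1)\le\Delta_k$ for every $k$. Conversely, any law with $D_1(1)=0$ and $D_k(1)<\Delta_k$ for $k\ge2$ is generated by a model satisfying these assumptions and the strong null.

Thus $\psi_k\neq1$ does not by itself refute the strong null when $k\ge2$. The difference between the variants must be too large to be supplied by previously prevented cases.

## 5. Conditions that restore the usual analysis

The missing condition is that the variant of an exposure be unrelated to earlier exposures, as well as to susceptibility. Conditions of this kind are implicit in classical sieve models (Gilbert et al., 1998). The next result shows that it cannot be weakened without restricting the risks.

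**Proposition 4** (Characterization). Fix $k$ and a law of $(V,X)$ with $V$ finite-valued and $\mathbb P(X_k=j)>0$ for $j=1,2$. The following are equivalent.

(i) $\psi_k=CSE_k$ for all risk functions with values in $(0,1)$ that satisfy Assumptions 3 and 4.

(ii) There is a constant $\alpha_k$ such that, almost surely,

$$\mathbb P(X_k=1\mid V,\overline X_{k-1})=\alpha_k\,\mathbb P(X_k=2\mid V,\overline X_{k-1}).$$

Moreover, for arbitrary $V$, condition (ii) and Assumption 3 imply $\psi_k=CSE_k$.

Steady partnerships generally violate (ii). In partner models, however, cumulative incidences retain a useful interpretation. Let

$$\Psi_k=\frac{\mathbb P(Y_k=1\mid A=1)}{\mathbb P(Y_k=1\mid A=0)}\Big/\frac{\mathbb P(Y_k=2\mid A=1)}{\mathbb P(Y_k=2\mid A=0)}.$$

**Proposition 5** (Cumulative incidence). In a partner model, suppose that Assumption 3 holds with $\gamma_{a,k}=\gamma_a$ for all $k$. Then $\Psi_k=\gamma_1^{\lambda_1}/\gamma_0^{\lambda_0}$ for some $\lambda_0,\lambda_1\in[0,1]$. In particular, $\Psi_k=1$ under the strong null. If the variants are equally infectious under placebo, so that $\gamma_0=1$, then $\Psi_k$ lies between $1$ and $CSE_k$.

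This result requires the variant probabilities $w_j$ to be constant over time, as in Definition 2.

## 6. Testing and estimation

One might hope to avoid these difficulties by assuming a constant effect and pooling intervals, as a Cox analysis does. We grant considerably more. Let $\mathcal M$ be the class of homogeneous models that satisfy Assumptions 1–4 and have risks constant in time. In $\mathcal M$, the common value $CSE$ is identified by $\psi_1$.

Let $P^*$ be the observed law with constant cause-specific hazards $h_j>0$ under placebo and $\theta_jh_j$ under vaccine, where $h=h_1+h_2<1$. This is the law produced by independent exposures and constant relative risks $\theta_j$.

**Proposition 6** (Efficiency bound). Suppose that $0<\theta_1,\theta_2<1$. Every observed law in a neighborhood of $P^*$ is generated by a model in $\mathcal M$. For any estimators $T_n$ based on $n$ participants,

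$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \sup\ n\,\mathbb E(T_n-\log CSE)^2\ \ge\ \sum_{a,j}\frac1{\mathbb P(A=a)f^a_{1j}}.$$

The supremum is over models in $\mathcal M$ whose incidences are within $\delta$ of those of $P^*$, and the right side is evaluated at $P^*$. It equals the asymptotic variance of the empirical $\log\psi_1$.

The empirical $\log\Psi_K$ has the same variance formula with $\sum_k f^a_{kj}$ in place of $f^a_{1j}$. For rare events, the bound is therefore about $K$ times the variance of the pooled estimator. All of that apparent gain comes from assumptions beyond $\mathcal M$.

There is also a finite-sample limit. Write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$.

**Proposition 7** (A limit on power). Suppose that $\sum_j\theta_jh_j\le h$. Choose $\theta_j'\in(0,1)$ with $\theta'_j\le\theta_j$, and suppose that $H=\sum_jh_j\theta_j/\theta'_j<1$. Put $h'=\sum_j\theta'_jh_j$, and let $m$ be the smallest positive integer such that

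$$\Big(\frac{1-h'}{1-h}\Big)^m\ge\frac{1-h}{1-H}.$$

(a) For every $K$, some model in $\mathcal M$ has $CSE=\theta_1'/\theta_2'$ and exactly the hazards of $P^*$, except in the vaccine arm during the first $m$ intervals. If $\theta_1'=\theta_2'$, this model satisfies the strong null.

(b) Let $\kappa$ be the divergence from the trinomial law $(\theta_1h_1,\theta_2h_2,1-\sum_j\theta_jh_j)$ to $(\theta'_1h_1,\theta'_2h_2,1-h')$. If a test has size at most $\beta_0$ under the model in (a), and power $\beta_1>\beta_0$ under $P^*$, then

$$\mathrm{kl}(\beta_1,\beta_0)\le n\pi m\kappa .$$

Neither $m$ nor this bound depends on $K$. For the strong null, take $\theta_1'=\theta_2'=\theta_1<\theta_2$. With small hazards, $m$ is then approximately

$$\frac{h_2}{h}\cdot\frac{\theta_2/\theta_1-1}{1-\theta_1},$$

rounded up.

## 7. A trial of the size of RV144

PS analyzed synthetic data modeled on the RV144 HIV vaccine trial. These had 86 matched and 24 mismatched infections over six intervals, and an estimated ratio of $0.423$. Consider a hypothetical trial of similar size, with

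$$n=16{,}000,\quad \pi=\tfrac12,\quad (h_1,h_2)=(0.0011,\,0.0002),\quad(\theta_1,\theta_2)=(0.6,\,1.4).$$

Over six intervals, it has about 84 and 23 expected infections, and $\psi_k=0.43$.

Take $\theta_1'=\theta_2'=0.6$. Then $m=1$. Thus a homogeneous vaccine with 40% per-exposure efficacy against *both* variants reproduces every hazard after the first interval. This includes the apparent increase in mismatched infections.

Here $n\pi m\kappa<0.62$, whereas $\mathrm{kl}(0.43,0.05)>0.63$. Every 5% test of the strong null that is valid over $\mathcal M$ therefore has power below 43%, however long the trial lasts. For comparison, with 60 intervals the pooled Wald statistic at the expected counts exceeds 5 in absolute value under both laws.

This calculation does not show that the RV144 sieve effect is spurious. Our null model gives an exposed placebo recipient risk one, which is implausible for HIV. If every individual's risk per interval of exposure is at most $0.05$, Proposition 2 limits the error through six intervals to a factor of $1.68$. That is too small to turn $0.43$ into $1$. Such an argument uses information outside Assumptions 1–4.

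## 8. Discussion

Proportional exposure and proportional risk identify the challenge subtype effect in the first interval, but generally not later. Persistent exposure lets the vaccine change which variants its surviving recipients encounter. Under no harm, Proposition 3 gives the resulting limit of identification. Stronger conclusions need additional information, such as a bound on per-exposure risk or a restriction on how variants recur.

Two questions remain open here. We have not determined the exact identified set when harm is allowed, although it contains the set constructed above. We also have not combined a bound on per-exposure risk with the observed incidences to obtain sharp bounds for each observed law.

## Appendix: Proofs

When $k$ is fixed, we omit it from the subscripts. Define

$$G^a=\prod_{l<k}\{1-p^a_{lX_l}(V)\},\qquad \xi^a_j=\mathbb E[I(X_k=j)G^a\mid V],\qquad \xi_j=\pi\xi^1_j+\bar\pi\xi^0_j.$$

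Then

$$f^a_j=\mathbb E[p^a_j\xi^a_j],\qquad \mathbb E\,G^a=1-F^a_{k-1},\qquad \xi_j=\mathbb P(E_k=j\mid V).$$

Assumption 2 says that $\xi_1=\alpha\xi_2$. The constants $\alpha$ and $\gamma_a$ are positive, because all incidences are positive.

### A.1 Proof of Proposition 1

(a) With probability $\omega\in(0,1)$, give an individual one partner for all intervals. Otherwise give none. For constant risks in $(0,1)$, Assumption 1 holds and

$$f^a_{kj}=\omega w_jp^a_j(1-p^a_j)^{k-1}.$$

Hence

$$\frac{\psi_k}{CSE_k}=\left\{\frac{(1-p^1_1)(1-p^0_2)}{(1-p^0_1)(1-p^1_2)}\right\}^{k-1}.\tag{1}$$

The risks in Section 1.1 give the claim.

(b) Choose $0<\theta_j<R_j$ with $\theta_1/\theta_2=c$. Then choose $L$ such that $1-(1-\theta_j)^L>R_j$ for both $j$. When $c=1$ and $R_1<R_2$, the stated condition on $L$ allows this with $\theta_1=\theta_2$ just below $R_1$.

The continuous function

$$p\longmapsto\frac{1-(1-\theta_jp)^L}{1-(1-p)^L}$$

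tends to $\theta_j$ as $p\downarrow0$ and equals $1-(1-\theta_j)^L$ at $p=1$. It therefore equals $R_j$ at some $p_j^0\in(0,1)$. Set $p^1_j=\theta_jp^0_j$.

With probability $\omega$, give an individual one partnership. Let it start uniformly on $\{1,\dots,K\}$ and last $L$ intervals, truncated at $K$. Assumptions 1 and 4 hold. For $k\ge L$,

$$f^a_{kj}=\frac{\omega w_j}{K}\sum_{i=0}^{L-1}p^a_j(1-p^a_j)^i=\frac{\omega w_j}{K}\{1-(1-p^a_j)^L\}.$$

Thus $R_{kj}=R_j$, while $CSE_k=c$. ∎

### A.2 Proof of Proposition 2

Put $g^a_j=\mathbb E[p^a_j\xi_j]/f^a_j$. Assumptions 2 and 3 give $\mathbb E[p^a_1\xi_1]=\alpha\gamma_a\mathbb E[p^a_2\xi_2]$, and hence

$$\frac{CSE_k}{\psi_k}=\frac{g^1_1g^0_2}{g^1_2g^0_1}.$$

Since $G^a\in[1/\rho,1]$, we have $\xi^0_j/\rho\le\xi^1_j\le\rho\xi^0_j$. Therefore

$$\pi+\bar\pi/\rho\le g^1_j\le\pi+\bar\pi\rho,\qquad \bar\pi+\pi/\rho\le g^0_j\le\bar\pi+\pi\rho .$$

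These give the upper bound $\rho^2$. Under no harm, $\xi^1_j\ge\xi^0_j$, so $g^1_j\le1\le g^0_j$. The upper bound becomes $(\bar\pi+\pi\rho)/(\pi+\bar\pi/\rho)=\rho$. Exchanging the variants gives the lower bounds.

For sharpness, use (1) with $p^0_1=p^1_2=b$ and $p^1_1\downarrow0$. Letting $p^0_2\downarrow0$ gives $\rho^2$. Taking $p^0_2=b$ gives $\rho$ and respects no harm. Exchanging the variants gives the reciprocals. ∎

### A.3 A homogeneous construction

Our constructions count only exposures that would infect a placebo recipient, a convention used by Edlefsen (2012).

**Lemma 1.** Given an observed law, let $\theta_{kj}\in(0,1]$ satisfy

$$u_{kj}:=f^1_{kj}/\theta_{kj}-f^0_{kj}\ge0,\qquad u_{k1}+u_{k2}\le\Delta_k$$

for all $k$. Then the law is generated by a homogeneous model satisfying Assumptions 1–4, with $p^0_{kj}=1$ and $p^1_{kj}=\theta_{kj}$.

*Proof.* Generate $X$ sequentially. If $\overline X_{k-1}=0$, let $X_k=j$ with probability $f^0_{kj}/(1-F^0_{k-1})$. Otherwise let $X_k=j$ with probability $u_{kj}/\Delta_k$, interpreted as zero if $\Delta_k=0$. The remaining probability goes to $X_k=0$.

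Placebo recipients are infected at their first exposure, so their incidences are $f^0_{kj}$. Suppose that the vaccine incidences are correct before interval $k$. The previously exposed but uninfected vaccine recipients then have mass $F^0_{k-1}-F^1_{k-1}=\Delta_k$. The vaccine incidence in interval $k$ is consequently $\theta_{kj}(f^0_{kj}+u_{kj})=f^1_{kj}$. Positivity follows from $f^0_{kj}>0$ and $F^0_K<1$. ∎

### A.4 Proof of Proposition 3

We repeatedly use the equivalence

$$u\ge d_j\iff \sigma(f^0_j+\pi u)\ge N_j-\bar\pi\min(u,N_j).\tag{2}$$

It follows by writing the right side of the second inequality as $\max(N_j-\bar\pi u,\pi N_j)$. Equality on one side of (2) is equivalent to equality on the other. Also $d_j\ge0$, by the definition of $\sigma$.

**Part (a).** Let $c=CSE_k$. By Assumption 3, the two placebo risks vanish together. Where they are positive, $p^1_1/p^0_1=c\,p^1_2/p^0_2$. Since $t_1/t_2=c$, we can write

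$$p^1_j=t_j\,s(V)\,p^0_j,\qquad j=1,2,$$

with a common function $s$. Where the placebo risks vanish, so do the vaccine risks, and we take $s=0$. One of $t_1,t_2$ equals one, so no harm gives $0\le s\le1$.

No harm also gives $G^1\ge G^0$. Define the nonnegative numbers

$$u_j=\mathbb E[p^0_j(\xi^1_j-\xi^0_j)],\quad z_j=\mathbb E[sp^0_j(\xi^1_j-\xi^0_j)],\quad y_j=\mathbb E[sp^0_j\xi^0_j].$$

They satisfy

$$y_j+z_j=N_j,\qquad z_j\le\min(u_j,N_j),\qquad u_1+u_2\le\mathbb E(G^1-G^0)=\Delta_k.$$

Assumptions 2 and 3 imply $p^0_1\xi_1=\alpha\gamma_0\,p^0_2\xi_2$. Hence

$$\tau=\frac{\mathbb E[sp^0_j\xi_j]}{\mathbb E[p^0_j\xi_j]}=\frac{y_j+\pi z_j}{f^0_j+\pi u_j}$$

does not depend on $j$. It is at most $1$, and at most $N_j/f^0_j$ for both $j$. Thus $\tau\le\sigma$, and

$$\sigma(f^0_j+\pi u_j)\ge y_j+\pi z_j=N_j-\bar\pi z_j\ge N_j-\bar\pi\min(u_j,N_j).$$

By (2), $u_j\ge d_j$. Summing over $j$ proves (a).

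**Part (b), step 1: one interval.** Fix $k$ and use Definition 3 with $c=c_k$. Put $\sigma_1=\sigma$ and $\sigma_0=1-\sigma$. Let $I_k=\{1\}$ if $\sigma=1$, and $I_k=\{0,1\}$ otherwise.

We construct $y_{ij}>0$ and $z_{ij}\ge0$, for $i\in I_k$ and $j=1,2$. They will be the masses of first and repeated exposures, with $i$ indicating susceptibility under vaccine. Writing $u_j=\sum_iz_{ij}$, we require

$$\sum_iy_{ij}=f^0_j,\qquad y_{1j}+z_{1j}=N_j,\qquad y_{ij}+\pi z_{ij}=\sigma_i(f^0_j+\pi u_j).\tag{3}$$

We also require $u_1+u_2<\Delta_k$ if $k\ge2$, and $u_1=u_2=0$ if $k=1$.

If $d_j<N_j$, take $u_j=z_{1j}=d_j$ and $y_{1j}=N_j-d_j$. If $d_j\ge N_j$, which requires $k\geq2$, take a small $\zeta>0$ and set

$$y_{1j}=\zeta,\qquad z_{1j}=N_j-\zeta,\qquad u_j=d_j+\frac{\bar\pi\zeta}{\pi\sigma}.$$

In both cases, equality in (2) at $u=d_j$ gives the last equation of (3) for $i=1$. The requirements on $u_1+u_2$ hold for small $\zeta$.

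If $\sigma=1$, then $d_j=N_j-f^0_j$. The first case applies and $y_{1j}=f^0_j$, so (3) holds.

If $\sigma<1$, put $y_{0j}=f^0_j-y_{1j}$ and $z_{0j}=u_j-z_{1j}\ge0$. In the first case, $y_{1j}=\sigma f^0_j-(1-\sigma)\pi d_j<f^0_j$. In the second, $y_{1j}<f^0_j$ for small $\zeta$. Thus $y_{0j}>0$. The last equation of (3) for $i=0$ follows by subtraction.

**Part (b), step 2: all intervals.** Let $V=(S_1,\dots,S_K)\in\prod_kI_k$, and set

$$p^0_{kj}=1,\qquad p^1_{kj}(V)=t_{kj}S_k,$$

where $t_{kj}$ is the value of $t_j$ at $c_k$.

We construct measures $M_k(v,x)$ on $v\in\prod_{l\le k}I_l$ and *nonzero* histories $x\in\{0,1,2\}^k$. They will be the probabilities that $\overline S_k=v$ and $\overline X_k=x$. We maintain three properties:

1. $M_k$ has total mass $F^0_k$ and generates the required incidences through interval $k$.
2. In every stratum $v$, first exposures to both variants have positive mass in every interval $l\le k$.
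3. For each $l\le k$, the masses of $\{E_l=1\}$ and $\{E_l=2\}$, pooled over arms, have the same ratio in every stratum.

For $k=1$, set $M_1(i,j)=y_{ij}$. The properties follow from (3).

For $k\ge2$, let

$$Q(v)=\sum_xM_{k-1}(v,x)\prod_{l<k}\{1-p^1_{lx_l}(v)\}.$$

This is the mass of previously exposed, uninfected vaccine recipients in stratum $v$. By property 1, $\sum_vQ(v)=\Delta_k$. Put $\mu=Q/\Delta_k$.

Because every $y_{ij}>0$, we can choose $\eta\in(0,1)$ such that $(1-\eta)(y_{ij}+\pi z_{ij})\ge\pi z_{ij}$ for all $i,j$. Let $\nu$ be the mixture of $\mu$ and the uniform law on the strata, with weights $1-\eta$ and $\eta$. Define

$$q_{ij}=\frac{z_{ij}}{\Delta_k}\quad(j=1,2),\qquad q_{i0}=\frac1{|I_k|}\Big(1-\frac{u_1+u_2}{\Delta_k}\Big)>0.$$

These numbers sum to one. Extend the measure by

$$M_k((v,i),(x,j))=M_{k-1}(v,x)\,q_{ij},\qquad x\ne0,\ j=0,1,2,$$

$$M_k((v,i),(0,j))=\nu(v)(y_{ij}+\pi z_{ij})-\pi\mu(v)z_{ij},\qquad j=1,2.\tag{4}$$

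The masses in (4) are positive by the choice of $\eta$, and they sum over $v$ to $y_{ij}$. The total mass is therefore $F^0_k$.

All earlier exposure masses in stratum $(v,i)$ equal those in $v$ multiplied by $\sum_jq_{ij}>0$. These factors sum to one over $i$. Hence the three properties are preserved for earlier intervals.

In interval $k$, the mass of $\{E_k=j\}$ in stratum $(v,i)$ is (4) under placebo. Under vaccine it is larger by $Q(v)q_{ij}=\mu(v)z_{ij}$. The pooled mass is thus

$$\nu(v)(y_{ij}+\pi z_{ij})=\nu(v)\sigma_i(f^0_j+\pi u_j).$$

Its ratio between the variants does not depend on $(v,i)$. The placebo incidence is $\sum_iy_{ij}=f^0_j$, and the vaccine incidence is $t_j(y_{1j}+z_{1j})=f^1_j$. This completes the induction.

Finally, assign the remaining mass $1-F^0_K>0$ to $X=0$, spread evenly over the strata. Assumptions 1 and 2 follow from this choice and properties 2 and 3. Assumptions 3 and 4 hold by the choice of risks, and $CSE_k=t_{k1}/t_{k2}=c_k$.

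**Part (c).** In a homogeneous model, $s$ in part (a) is constant, so $N_j=s(f^0_j+u_j)$. It follows that $s\le\sigma$ and $u_j\ge N_j/\sigma-f^0_j$. Summing proves necessity. For sufficiency, apply Lemma 1 with $\theta_{kj}=\sigma t_j$, evaluated at $k$ and $c_k$. ∎

### A.5 Proofs of Corollaries 1 and 2

Suppose that $R_1,R_2\le1$ and $c\ge\psi_k$. Then $R_1/t_1\le R_2/t_2$, and one of these numbers is at most one. Thus $\sigma=R_1/t_1$ and $d_1=0$. Multiplying (2) by $t_1$ shows that $d_2\le\Delta_k$ if and only if

$$B\ge cf^1_2-\bar\pi\min(\Delta_k,\,c\Delta_k,\,cf^1_2).$$

This is equivalent to $c\le c_k^+$, and strict inequalities correspond. Also

$$D_k^{\rm hom}(c)=f^0_2(c/\psi_k-1).$$

Exchanging the variants handles $c\le\psi_k$. We have $D_k(\psi_k)=0$, and $D_1(c)=0$ only at $c=\psi_1$. Finally, $\Delta_k\ge\Delta_2>0$ for $k\ge2$. Proposition 3 now gives Corollary 1.

The strong null implies $CSE_k=1$. Conversely, when $c_k=1$, the construction in part (b) has $t_{k1}=t_{k2}=1$, so the two variants have identical risks. This proves Corollary 2. ∎

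### A.6 Proof of Proposition 4

The quantity $G^a$ is a function of $(V,\overline X_{k-1})$. Thus (ii) gives $\xi^a_1=\alpha_k\xi^a_2$ in each arm. With Assumption 3, $f^a_1=\alpha_k\gamma_af^a_2$, and so $\psi_k=\gamma_1/\gamma_0=CSE_k$.

Conversely, assume (i). In each arm, consider risks of the form $p_{lj}(v)=1-q_{lj}$ for $l<k$ and $p_{k1}(v)=p_{k2}(v)=s(v)$. All parameters lie in $(0,1)$, and later risks are set to $1/2$. These risks satisfy Assumption 3 and give $CSE_k=1$. The incidence of variant $j$ in interval $k$ is the polynomial

$$J_j(s,q)=\sum_{v,x}\mathbb P(V=v,\overline X_{k-1}=x,X_k=j)\,s(v)\prod_{l:x_l\ne0}q_{lx_l}.$$

By (i), $J_1/J_2$ has the same value at any two parameter choices whose risks are ordered coordinatewise. Any two choices have a common upper bound of the same form, obtained by taking coordinatewise maxima of the risks. Hence $J_1/J_2$ is a constant $\alpha_k$ on the open cube.

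Distinct pairs $(v,x)$ give distinct monomials. Comparing coefficients in $J_1=\alpha_kJ_2$ proves (ii). ∎

### A.7 Proof of Proposition 5

Fix an arm, condition on $V$ and the collection of partnerships, and select one partner with interval set $I$. Let $O_t$ be the probability of escaping the *other* partners before interval $t$, averaged over their variants. It is nonincreasing in $t$ and does not depend on the selected partner's variant.

Write $p_t=p^a_{t2}(V)$. For $0<\lambda\le\max(1,\gamma_a)$, define

$$\phi(\lambda)=\sum_{t\in I,\,t\le k}O_t\,\lambda p_t\prod_{l\in I,\,l<t}(1-\lambda p_l).$$

The probabilities of infection by this partner by interval $k$ are $w_1\phi(\gamma_a)$ with variant 1 and $w_2\phi(1)$ with variant 2.

The function $\phi(\lambda)/\lambda$ is nonincreasing. Also, $\phi(\lambda)$ is the expectation of $O_TI(T\le k)$, where $T$ is the first success in independent trials with probabilities $\lambda p_t$, $t\in I$. Increasing $\lambda$ makes $T$ stochastically smaller, so $\phi$ is nondecreasing. Hence $\phi(\gamma_a)$ lies between $\phi(1)$ and $\gamma_a\phi(1)$.

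Summing over partners and averaging gives

$$\frac{\mathbb P(Y_k=1\mid A=a)}{\mathbb P(Y_k=2\mid A=a)}=\frac{w_1}{w_2}\gamma_a^{\lambda_a}$$

for some $\lambda_a\in[0,1]$. Divide the expressions for the two arms. ∎

### A.8 Proof of Proposition 6

For a law near $P^*$, apply Lemma 1 with the time-constant choice $\theta_{kj}=R_{1j}$, which lies in $(0,1)$. Then $u_{1j}=0$. At $P^*$, for $k\ge2$,

$$u_{kj}=h_j\Delta_k>0,\qquad u_{k1}+u_{k2}=h\Delta_k<\Delta_k.$$

These finitely many strict inequalities persist in a neighborhood. Every law in that neighborhood therefore arises from $\mathcal M$. Every model in $\mathcal M$ has $f^a_{1j}=\mathbb P(X_1=j)p^a_j$, and hence $CSE=\psi_1$.

Locally, the problem is thus to estimate $\log\psi_1$ in an unrestricted multinomial model for each arm, with positive cell probabilities. We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). In a model differentiable in quadratic mean with nonsingular information $\mathcal I$, the local asymptotic minimax squared-error risk for a differentiable parameter with gradient $g$ is at least $g^\top\mathcal I^{-1}g$.

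For arm $a$, the inverse information is $\{\operatorname{diag}(f^a)-f^af^{a\top}\}/\mathbb P(A=a)$. The gradient of $\log(f^a_{11}/f^a_{12})$ is orthogonal to $f^a$, so this arm contributes $(1/f^a_{11}+1/f^a_{12})/\mathbb P(A=a)$. Summing gives the bound. The delta method gives the same variance for the empirical $\log\psi_1$. ∎

### A.9 Proof of Proposition 7

Define a law $P'$ with placebo hazards $h_j$. Let its vaccine hazards be $\theta'_jh_j$ for $k\le m$ and $\theta_jh_j$ for $k>m$. Write $\bar F^a=1-F^a_{k-1}$ under this law.

The total vaccine hazard never exceeds $h$. Thus $\bar F^1/\bar F^0$ is at least one and nondecreasing in $k$. By the choice of $m$,

$$\bar F^1(1-H)\ge\bar F^0(1-h)\qquad\text{for }k>m.\tag{5}$$

Apply Lemma 1 with $\theta_{kj}=\theta_j'$. For $k\le m$, we have $u_{kj}=h_j\Delta_k$, which satisfies its conditions. For $k>m$,

$$u_{kj}=h_j(\bar F^1\theta_j/\theta_j'-\bar F^0)\ge0.$$

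By (5),

$$u_{k1}+u_{k2}=\bar F^1H-\bar F^0h\le\bar F^1-\bar F^0=\Delta_k.$$

Hence $P'$ arises from a model in $\mathcal M$ with placebo risks one and vaccine risks $\theta_j'$. This proves (a).

By the chain rule, the divergence from $P^*$ to $P'$ for one participant is

$$\pi\kappa\sum_{k\le\min(m,K)}P^*(Y_{k-1}=0\mid A=1)\le\pi m\kappa.$$

Let $\beta'\le\beta_0$ be the rejection probability under $P'$. Independence of participants and the data-processing inequality give $\mathrm{kl}(\beta_1,\beta')\le n\pi m\kappa$. Since $\beta'\le\beta_0<\beta_1$, we have $\mathrm{kl}(\beta_1,\beta_0)\le\mathrm{kl}(\beta_1,\beta')$, which proves (b). ∎
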